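# Optimal Stopping under Non-Dominated Uncertainty: A Sharp Criterion for Genuine Simulation Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a robust optimal stopping problem with mutually singular models can be solved, with genuine bounds, by simulating a single model. There are finitely many exercise dates, and the reference model is a Lévy process with a non-degenerate Brownian part. The alternative models change its drift, volatility and relative jump intensities by bounded, path-dependent amounts, at a bounded penalty. The answer is a square-Dini condition on the uncertainty about the variance of small movements.

If the condition holds, the laws of the state at the exercise dates have densities that are bounded in every $L^p$, $p<\infty$, of the reference model. The constants involve the size of the uncertainty and the radial jump measure, but not the dimension. A least squares residual then yields convergent biased low and biased high estimates. This covers variance gamma, normal inverse Gaussian and CGMY jumps with uncertain intensities and known volatility.

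The condition fails under any volatility uncertainty, and also under some intensity uncertainty alone. In that case no measure dominates the laws at the exercise dates. Moreover, a finite simulation that is biased low, with uniformly bounded second moments, for all Lipschitz rewards with values in $[0,1]$ cannot certify more than the reward from immediate exercise.

**Keywords:** Optimal stopping; Model uncertainty; Non-dominated models; Lévy processes; Monte Carlo simulation; A posteriori bounds; Absolute continuity.

**AMS Subject Classification:** 60G40, 60G51, 60G30, 65C05, 93E20.

# 1 Introduction

A firm that times an investment, or an investor who holds a Bermudan option, rarely knows the law of the process $X$ behind the reward. The robust approach to this ambiguity judges each stopping rule by its least favorable model, after a penalty for implausibility; see, e.g., Riedel [19]. It leads to the problem

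$$V^*=\sup_\tau\inf_Q \mathbb E_Q\Big[\Pi_\tau(X_\tau)+\int_0^\tau r(\theta_s)\,ds\Big],\tag{1.1}$$

where $\theta$ describes how the model $Q$ departs from a reference model $P$.

In high dimension, stopping problems are solved by simulation. A regression method such as that of Longstaff and Schwartz [15] proposes a rule. The duality of Rogers [20] and Haugh and Kogan [11], implemented by Andersen and Broadie [2], tests it. The resulting estimates are *genuine* bounds: at every sample size, their expectations lie on a known side of the true value.

Krätschmer, Ladkau, Laeven, Schoenmakers and Stadje [13] obtained a convergent genuine upper bound for (1.1) when the Brownian drift and the intensities of finitely many Poisson processes are uncertain. They left aside lower bounds, as well as the non-dominated case, in which the models disagree about null sets. Laeven, Schoenmakers, Schweizer and Stadje [14] later obtained two-sided bounds for subadditive evaluations, again in a dominated setting.

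Domination is a serious restriction, even if only jump intensities are in doubt. Many standard jump models have infinitely many small jumps. Multiplying their intensity by any constant other than one produces a singular law, and Girsanov's theorem no longer applies.

Non-dominated stopping problems have been analyzed by Bayraktar and Yao [4], Ekren, Touzi and Zhang [7], and Nutz and Zhang [18]. Neufeld and Nutz [17] constructed the corresponding evaluations for uncertain Lévy characteristics. On the numerical side, Bender, Gärtner and Schweizer [5] give bounds for time-discretized problems. The dual bounds for uncertain volatility of Henry-Labordère, Litterer and Ren [12] and Abbas-Turki et al. [1] involve a further optimization over controls. We know of no earlier characterization of the continuous-time problems for which simulation can deliver genuine bounds.

We give such a characterization for finitely many exercise dates, a Lévy reference model with a non-degenerate Brownian part, and bounded uncertainty and penalties. Let $\omega(\rho)$ be the largest change that a model can make to the covariance rate of the Brownian part together with the jumps of size at most $\rho$. The dividing line is

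$$\int_0^1\omega(\rho)^2\,\frac{d\rho}{\rho}<\infty.\tag{SD}$$

Our first contribution is an estimate that takes the place of Girsanov's theorem (Theorem 3). Under (SD), the law of $X_t$ under every model has a density with respect to its reference law. These densities are bounded in each $L^p$, $p<\infty$, by explicit constants in which the dimension does not appear. It follows that one least squares residual, computed under $P$, controls both the error in the value and the robust loss of the associated stopping rule (Theorem 5).

Our second contribution is the converse (Theorem 8). If (SD) fails, a model can steer the state into a randomly placed set that a finite simulation is unlikely to visit. This rules out informative genuine lower bounds for every algorithm that has bounded second moments and knows the reward only through point evaluations, with no a priori bound on its Lipschitz constant. The obstruction can occur without any volatility uncertainty.

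Several ingredients have precedents. For continuous martingales, Eldan, Mikulincer and Zhai [8] bound the relative entropy of the terminal value by a weighted square integral of the volatility perturbation. Our upper estimate includes jumps and gives $L^p$ norms. It uses a semigroup interpolation in the spirit of Wang [21]. Fabes and Kenig [10] showed that uniformly elliptic diffusions can have singular marginals. Square-Dini thresholds are classical for Riesz products (Zygmund [22]) and elliptic measure (Fabes, Jerison and Kenig [9]), and our steering argument is modeled on Riesz products.

Density bounds of the kind we prove are assumed, under the name of concentrability, in approximate dynamic programming (Munos [16]). The passage from an $L^2$ residual to a genuine bound follows Bender and Steiner [6] and [14]. The last step of the impossibility proof is an indistinguishability argument of the type used by Bahadur and Savage [3].

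Section 2 describes the problem and illustrates (SD). Section 3 states the density estimate, Section 4 the algorithm, and Section 5 the characterization. Section 6 concludes. All proofs are in the Appendix.

# 2 Problem Description

## 2.1 Setting, Models and Rewards

Let $X$ be the canonical process on the space of càdlàg paths $[0,1]\to\mathbb R^n$ that start at $0$, with natural filtration $(\mathcal F_t)$. Write $\Delta_yf=f(\cdot+y)-f$ and $\chi(y)=y1_{\{|y|\le1\}}$. Vectors, matrices and tensors carry the Euclidean (Hilbert–Schmidt) norm $|\cdot|$.

Under the reference model $P$, the process $X$ is Lévy with generator

$$\mathcal Lf=b\cdot\nabla f+\tfrac12\operatorname{tr}D^2f+\int\big(\Delta_yf-\chi(y)\cdot\nabla f\big)\,\nu(dy).$$

Here $b\in\mathbb R^n$ and $\nu$ is any Lévy measure. We denote its semigroup by $(P_t)_{t\ge0}$ and the law of an increment of length $t$ by $\mu_t$. A linear change of variables reduces any finite horizon and any invertible Brownian covariance to this form. For geometric models, $X$ is the logarithm of the state.

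A *scenario* is a triple $\theta=(q,a,\lambda)$. It consists of a vector $q$, a symmetric matrix $a$ with $I+a\succeq0$, and a Borel function $\lambda:\mathbb R^n\to[0,\infty)$. It changes the triplet $(b,I,\nu)$ to $(b+q,I+a,\lambda\nu)$, and so adds to $\mathcal L$ the operator

$$\mathcal B_\theta f=q\cdot\nabla f+\tfrac12\operatorname{tr}(aD^2f)+\int\big(\Delta_yf-\chi(y)\cdot\nabla f\big)(\lambda(y)-1)\,\nu(dy).$$

We write $\mu^\theta_t$ for the increment laws of the Lévy process with generator $\mathcal L+\mathcal B_\theta$.

The decision-maker specifies a set $\Theta$ of scenarios and a penalty rate $r$. Throughout, we assume:

**(H1)** $\Theta$ contains $\theta_0=(0,0,1)$. For some $\Lambda<\infty$, every scenario in $\Theta$ satisfies $|q|\le\Lambda$, $|a|\le\Lambda$ and $\sup_y|\lambda(y)-1|\le\Lambda$.

**(H2)** The function $r:\Theta\to[0,\infty)$ is bounded, and $r(\theta_0)=0$.

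A *model* is a probability measure $Q$, together with a $\Theta$-valued process $(\theta_t)$, under which $X$ is a semimartingale with differential characteristics $(b+q_t,I+a_t,\lambda_t\nu)$. We require $q_t$, $a_t$, $r(\theta_t)$ and $\lambda_t(y)$ to be predictable, the last jointly measurably in $y$. By Itô's formula,

$$f(t,X_t)-\int_0^t(\partial_s+\mathcal L+\mathcal B_{\theta_s})f(s,X_s)\,ds\quad\text{is a $Q$-martingale for } f\in C_b^{1,2}.\tag{2.1}$$

The exercise dates are $0=t_0<t_1<\dots<t_L=1$. A *reward* is a vector $\Pi=(\Pi_0,\dots,\Pi_L)$ of Borel functions, and exercise at $t_j$ pays $\Pi_j(X_{t_j})$. For a stopping time $\tau$ with values in these dates, $U(\tau)$ denotes the infimum over all models in (1.1). Thus $V^*=V^*(\Pi)=\sup_\tau U(\tau)$.

**Remark 1** *The penalty has the time-consistent integral form used in [13]. The scenario may depend on the whole past, and $\Theta$ may be infinite-dimensional. We assume no absolute continuity between $Q$ and $P$.*

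## 2.2 The Criterion and Examples

For $\rho\in(0,1]$ and $\delta\in[0,1]$, define

$$A_\theta(\rho)=a+\int_{|y|\le\rho}yy^\top(\lambda(y)-1)\,\nu(dy),\qquad \omega(\rho)=\sup_{\theta\in\Theta}|A_\theta(\rho)|,\qquad \mathcal D(\delta)=\int_\delta^1\omega(\sqrt u)^2\,\frac{du}u .$$

Condition (SD) says that $\mathcal D(0)<\infty$. Since $A_\theta(\rho)\to a$ as $\rho\downarrow0$, it forces $a=0$ for every scenario.

**Examples 2**

(1) *Uncertain drift and intensity.* Suppose that $a=0$ throughout $\Theta$ and that $\int_{|y|\le1}|y|^\alpha\nu(dy)<\infty$ for some $\alpha<2$. Then $\omega(\rho)=O(\rho^{2-\alpha})$, so (SD) holds. This includes compound Poisson, variance gamma, normal inverse Gaussian, CGMY and stable jumps.

If $\nu$ is infinite and $\lambda$ is constant, the number of jumps larger than $\rho$, divided by $\nu(|y|>\rho)$, tends to $\lambda$ almost surely. An interval of such constants therefore gives uncountably many mutually singular models.

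(2) *Uncertain volatility.* If some scenario has $a\ne0$, then $\mathcal D(\delta)$ is of order $\log(1/\delta)$ as $\delta\downarrow0$, and (SD) fails.

(3) *The borderline.* Let $n=1$, $q=a=0$, and let $\lambda$ range over the constants in $[1/2,2]$. For $\alpha>0$, take

$$\nu(dy)=|y|^{-3}\big(\log(e/|y|)\big)^{-1-\alpha}1_{\{|y|\le1\}}\,dy .$$

Then $\omega(\rho)$ is a multiple of $(\log(e/\rho))^{-\alpha}$. Hence (SD) holds if and only if $\alpha>1/2$.

# 3 Domination at the Exercise Dates

For $p>1$ and $\delta\in[0,1]$, let $K_p(\delta)\in[1,\infty]$ be the smallest constant such that

$$\mathbb E_Q\big[P_\delta\varphi(X_t-X_s)\mid\mathcal F_s\big]\le K_p(\delta)\,\|\varphi\|_{L^p(\mu_{t-s+\delta})}\quad Q\text{-a.s.}\tag{3.1}$$

for all models, all $0\le s<t\le1$, and all bounded Borel $\varphi\ge0$. If no finite constant works, set $K_p(\delta)=\infty$.

The case $\delta=0$ concerns the exact state. A positive $\delta$ blurs the state by reference noise. Put $p_0=\sup_\Theta\|I+a\|_{\rm op}$, which equals $1$ under (SD).

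**Theorem 3** *Assume (H1), and let $p>p_0$. There are finite constants $C,C'>0$ such that, for all $\delta\in[0,1]$,*

$$\frac{\mathcal D(\delta)}{C'}-C'\le\log K_p(\delta)\le C\big(1+\mathcal D(\delta)\big).\tag{3.2}$$

*The constant $C$ depends only on $p$, $p_0$, $\Lambda$ and the image of $\nu$ under $y\mapsto|y|$. The constant $C'$ may also depend on $n$. In particular, $K_p(0)<\infty$ if and only if (SD) holds.*

**Remark 4** *An explicit upper bound for $K_p(\delta)$ is given in (A.9). The square in (SD) has the following informal explanation. At time $\rho^2$ before an exercise date, a model can bias the position of the state at scale $\rho$ by about $\omega(\rho)$. The final state retains one such bias per dyadic scale. A sequence of biased coins can be distinguished with certainty from a fair one only if the squared biases have an infinite sum.*

# 4 The Algorithm

Define the driver

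$$g[f](x)=\inf_{\theta\in\Theta}\{\mathcal B_\theta f(x)+r(\theta)\}.$$

A *trial function* is a family $w=(w_0,\dots,w_{L-1})$ with $w_j:[t_j,t_{j+1}]\times\mathbb R^n\to\mathbb R$, such that $w_j$, $\partial_tw_j$, $\nabla w_j$ and $D^2w_j$ are bounded and uniformly continuous. It represents an approximate continuation value. Set

$$v_L=\Pi_L,\qquad v_j=\max\big(\Pi_j,w_j(t_j,\cdot)\big),\qquad \tau^w=\min\{t_j:v_j(X_{t_j})=\Pi_j(X_{t_j})\}.$$

The residuals between and at the exercise dates are

$$d=\partial_tw_j+\mathcal Lw_j+g[w_j]\ \text{ on }[t_j,t_{j+1}),\qquad d_j=v_j-w_{j-1}(t_j,\cdot),\quad j=1,\dots,L.$$

Their mean square under the reference model is

$$R(w)=\mathbb E_P\Big[\int_0^1d(t,X_t)^2\,dt+\sum_{j=1}^Ld_j(X_{t_j})^2\Big].\tag{4.1}$$

Suppose that (SD) holds, and fix a finite $K\ge K_2(0)$. We assume that reference increments can be sampled exactly and that the residuals can be evaluated. The method has three steps.

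**Step (1.)** Choose $w$, for instance by minimizing a sample version of (4.1) over a parametric family. Choose also a number $\eta>0$.

**Step (2.)** Draw fresh independent pairs $(\tilde t,X)$, where $\tilde t$ is uniform on $[0,1]$ and $X$ is an independent reference path. Let $\hat R$ be the sample mean of $d(\tilde t,X_{\tilde t})^2+\sum_jd_j(X_{t_j})^2$.

**Step (3.)** Report $\tau^w$ and

$$\hat V^{\rm low}=v_0(0)-\eta-\frac{(L+1)K^2\hat R}{4\eta},\qquad \hat V^{\rm upp}=v_0(0)+\eta+\frac{(L+1)K^2\hat R}{4\eta}.\tag{4.2}$$

Each path is needed at only $L+1$ times, and no model other than $P$ is simulated.

**Theorem 5** *Assume (H1), (H2) and (SD), and let $\Pi_j\in L^2(\mu_{t_j})$ for all $j$.*

*(a) Every trial function satisfies*

$$v_0(0)-K\sqrt{(L+1)R(w)}\le U(\tau^w)\le V^*\le v_0(0)+K\sqrt{(L+1)R(w)}.\tag{4.3}$$

*Hence, conditionally on Step (1.) and for every sample size,*

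$$\mathbb E\hat V^{\rm low}\le U(\tau^w)\le V^*\le\mathbb E\hat V^{\rm upp}.$$

*(b) We have $\inf_wR(w)=0$.*

*(c) There is a sequence of implementations of Steps (1.)–(3.) for which both estimators converge to $V^*$ in $L^2$, for every Borel reward with values in $[0,1]$. Each implementation uses finitely many reward evaluations, and its output is bounded uniformly over these rewards.*

**Remark 6** *Without (SD), quantitative smoothness information can restore a bound. Let $\Pi$ be bounded. Suppose that each residual $\varphi\in\{d(t,\cdot),d_j\}$ is known to satisfy $|\varphi(x)-\varphi(x')|\le\Lambda'(|x-x'|\wedge1)$. Then $|\varphi|\le P_\delta|\varphi|+\Lambda'\mathbb E_P[|X_\delta|\wedge1]$. By (A.14) and (3.1), for $p>p_0$ and $\delta\in(0,1]$, the error term in (4.3) may be replaced by*

$$K_p(\delta)\Big(\int_0^1\|d(t,\cdot)\|_{L^p(\mu_{t+\delta})}dt+\sum_j\|d_j\|_{L^p(\mu_{t_j+\delta})}\Big)+(L+1)\Lambda'\,\mathbb E_P[|X_\delta|\wedge1].$$

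*Since $\omega$ is bounded, Theorem 3 gives $K_p(\delta)\le C\delta^{-C}$, with a new constant $C$ that has the same dependence as before.*

# 5 The Limits of Simulation and the Main Result

Any single model gives an upper bound for (1.1), whereas a lower bound must hold against all models at once. We now ask when any algorithm at all can produce an informative lower bound. Let $\mathcal C$ be the class of Lipschitz rewards with values in $[0,1]$, with no common bound on the Lipschitz constants.

**Definition 7** *A simulation algorithm is a measurable randomized procedure that knows $P$, $\Theta$, $r$ and the exercise dates. It evaluates the reward at almost surely finitely many, adaptively chosen points, and returns a number $\hat V(\Pi)$. It is a genuine lower bound if*

$$\mathbb E\hat V(\Pi)\le V^*(\Pi)\ \text{ for all }\Pi\in\mathcal C,\qquad\text{and}\qquad\sup_{\Pi\in\mathcal C}\mathbb E\hat V(\Pi)^2<\infty .$$

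The evaluation points may be drawn from any model or placed on any grid, and computation is free. The moment condition prevents an algorithm from offsetting rare events by arbitrarily large outputs.

**Theorem 8** *Assume (H1) and (H2). The following statements are equivalent:*

*(i) Condition (SD) holds.*

*(ii) We have $\displaystyle\int_0^1\sup_{\theta\in\Theta}\|\mu_t^\theta-\mu_t\|_{\rm TV}^2\,\frac{dt}t<\infty$.*

*(iii) The laws of $(X_{t_1},\dots,X_{t_L})$ under all models are absolutely continuous with respect to one probability measure.*

*(iv) These laws have densities with respect to the law under $P$, and the densities form a bounded set in $L^p$ for every $p<\infty$.*

*(v) For some finite $K$ and all $\Pi,\Pi'\in\mathcal C$,*

$$|V^*(\Pi)-V^*(\Pi')|\le K\sum_{j=0}^L\|\Pi_j-\Pi_j'\|_{L^2(\mu_{t_j})}.$$

*(vi) There are genuine lower bounds $\hat V_k$ with $\hat V_k(\Pi)\to V^*(\Pi)$ in $L^2$ for every $\Pi\in\mathcal C$.*

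*If these statements fail, every genuine lower bound satisfies*

$$\mathbb E\hat V(\Pi)\le\Pi_0(0)\qquad\text{for all }\Pi\in\mathcal C.\tag{5.1}$$

**Remark 9** *Consider a contract that pays $0$ now and $1$ at every later date. Its value is $1$. If (SD) fails, no genuine lower bound assigns it a positive expected value. Note also that (ii) involves only constant scenarios and a single increment, while (iii)–(vi) involve all path-dependent models.*

# 6 Conclusion

For Bermudan problems under (H1) and (H2), with a non-degenerate Lévy reference model, convergent genuine lower bounds exist exactly when (SD) holds. In that case simulation of the reference model yields two-sided bounds, even if the models are mutually singular on path space.

The density constants are explicit and free of the dimension, but we have not optimized them. We make no claim about the cost of finding a good trial function. Degenerate reference models and continuous exercise are not covered.

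# A Appendix: Proofs

Let $G_t$ be the semigroup of standard Brownian motion $W$. Put

$$m=\int(|y|\wedge1)^2\nu(dy),\qquad\sigma^2(\rho)=\int_{|y|\le\rho}|y|^2\nu(dy),$$

$$h(\rho)=\rho+\rho^{-1}\int_{|y|\le\rho}|y|^3\nu(dy)+\rho\int_{|y|>\rho}(|y|\wedge1)\,\nu(dy),\qquad0<\rho\le1 .$$

With $\bar y=|y|\wedge1$, we have $h(\rho)=\rho+\int\bar y^2\min(\bar y/\rho,\rho/\bar y)\,\nu(dy)$. This formula and Fubini's theorem give

$$h\le1+m,\qquad\int_0^1h(\rho)\frac{d\rho}\rho\le1+2m,\qquad h(\rho)\le2h(\rho')\ \text{ for }\rho/2\le\rho'\le\rho.\tag{A.1}$$

By (H1),

$$\omega\le\Lambda(1+m),\qquad|\omega(\rho)-\omega(\rho')|\le\Lambda|\sigma^2(\rho)-\sigma^2(\rho')|.\tag{A.2}$$

Splitting the jumps at size $\rho$ yields

$$\begin{aligned}\mathcal B_\theta f={}&\Big(q-\int_{|y|>\rho}\chi\,(\lambda-1)\,d\nu\Big)\cdot\nabla f+\tfrac12\operatorname{tr}\big(A_\theta(\rho)D^2f\big)\\&+\int_{|y|\le\rho}\big(\Delta_yf-y\cdot\nabla f-\tfrac12y^\top D^2f\,y\big)(\lambda-1)\,d\nu+\int_{|y|>\rho}\Delta_yf\,(\lambda-1)\,d\nu .\end{aligned}\tag{A.3}$$

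**Proof of Theorem 3, upper bound:** We construct one function that is a supersolution for all scenarios. Set

$$\gamma=\tfrac12(1-p_0/p),\qquad\Lambda_p=(1+\Lambda)^{p/(p-1)},\qquad\ell(z)=e^z-1-z .$$

Choose $\kappa\in(0,1/2]$ with $\kappa+2\Lambda_p\sigma^2(\sqrt{2\kappa})\le\gamma$. Let $P'_u$ be the Lévy semigroup with triplet $(b,(1-\kappa)I,\nu)$, so that $P_u=G_{\kappa u}P'_u$. For $f\in C_b^\infty$ and $u\in[0,2]$, define

$$\Phi_u=\log P'_ue^f,\qquad\Psi_u=G_{\kappa u}\Phi_u,\qquad\Gamma_u=G_{\kappa u}|\nabla\Phi_u|^2 .$$

Then $\Psi\in C^{1,2}_b$ and $\Psi_0=f$. Jensen's inequality gives $\Psi_u\le\log P_ue^f$. Differentiating, and applying Jensen's inequality to $\ell$, we obtain

$$\partial_u\Psi=\mathcal L\Psi+\frac{1-\kappa}2\Gamma+\int G_{\kappa u}\big[\ell(\Delta_y\Phi)\big]d\nu\ \ge\ \mathcal L\Psi+\frac{1-\kappa}2\Gamma+\int\ell(\Delta_y\Psi)\,d\nu .$$

Consequently, $\mathcal E_\theta:=p\,e^{-\Psi/p}(\mathcal L+\mathcal B_\theta-\partial_u)e^{\Psi/p}$ satisfies

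$$\mathcal E_\theta\le\mathcal B_\theta\Psi+\frac{p_0}{2p}|\nabla\Psi|^2-\frac{1-\kappa}2\Gamma+\int\big[p\lambda\,\ell(\Delta_y\Psi/p)-\ell(\Delta_y\Psi)\big]d\nu.\tag{A.4}$$

*Step 1: $\Gamma$ controls all derivatives of $\Psi$.* Fix $u>0$ and put $\rho=\sqrt{\kappa u}\le1$. Parseval's identity for the Hermite expansion of $\nabla\Phi_u(x+\rho W_1)$ reads

$$\Gamma=\sum_{k\ge1}\frac{\rho^{2k-2}}{(k-1)!}|D^k\Psi|^2 .$$

In particular, $|\nabla\Psi|\le\sqrt\Gamma$ and $|D^2\Psi|\le\sqrt\Gamma/\rho$.

The function $\Psi_u$ is a Gaussian convolution of a bounded function, so it equals its Taylor series. For $|y|\le\rho$, the Cauchy–Schwarz inequality bounds the sum of the terms of order at least $i$ by

$$\sqrt\Gamma\,|y|^i\rho^{1-i}\Big(\sum_{k\ge i}\frac1{k\,k!}\Big)^{1/2}.$$

Taking $i=1$ and $i=3$ gives, for $|y|\le\rho$,

$$(\Delta_y\Psi)^2\le2|y|^2\Gamma,\qquad\big|\Delta_y\Psi-y\cdot\nabla\Psi-\tfrac12y^\top D^2\Psi\,y\big|\le|y|^3\rho^{-2}\sqrt\Gamma.\tag{A.5}$$

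Thus (A.3) implies

$$\mathcal B_\theta\Psi\le\Big(\frac{\omega(\rho)}2+\Lambda h(\rho)\Big)\frac{\sqrt\Gamma}\rho+\int_{|y|>\rho}(\lambda-1)\Delta_y\Psi\,d\nu.\tag{A.6}$$

*Step 2: the remaining jump terms.* For $|y|>\rho$, we combine the integrands in (A.4) and (A.6). By Young's inequality, for all real $z$,

$$(\lambda-1)z+p\lambda\ell(z/p)-\ell(z)=p\lambda(e^{z/p}-1)-(e^z-1)\le(p-1)\Lambda_p+1\le p\Lambda_p .$$

For $|y|\le\rho$, consider $z\mapsto p\lambda\ell(z/p)-\ell(z)$. It vanishes at $0$ together with its first derivative. Its second derivative is $(\lambda/p)e^{z/p}-e^z$. This is at most $\Lambda_p$, because it can be positive only if $e^z\le\lambda^{p/(p-1)}$. The function is therefore at most $\Lambda_pz^2/2$. By (A.5), the small jumps contribute at most $\Lambda_p\sigma^2(\rho)\Gamma$ to the integral in (A.4).

The choice of $\kappa$ now gives

$$\mathcal E_\theta\le\Big(\frac{\omega(\rho)}2+\Lambda h(\rho)\Big)\frac{\sqrt\Gamma}\rho-\frac\gamma2\Gamma+p\Lambda_p\nu(|y|>\rho)\le p\,\Upsilon(u),\tag{A.7}$$

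where

$$\Upsilon(u)=\frac{(\omega(\rho)/2+\Lambda h(\rho))^2}{2p\gamma\rho^2}+\Lambda_p\nu(|y|>\rho),\qquad\rho=\sqrt{\kappa u}.\tag{A.8}$$

For $\theta_0$, (A.4) and $p\ell(z/p)\le\ell(z)$ give the better bound $\mathcal E_{\theta_0}\le0$. Hence $P_\delta e^{f/p}\le e^{\Psi_\delta/p}$.

*Step 3: conclusion.* We may assume that $\mathcal D(\delta)<\infty$. By (A.1), (A.2) and $\int_0^1\nu(|y|>\sqrt u)\,du=m$, we have $\int_\delta^2\Upsilon\le C(1+\mathcal D(\delta))$, with $C$ as in the theorem.

By (2.1) and (A.7), the process

$$\exp\Big(\frac1p\Psi_{t+\delta-v}(X_v-X_s)+\int_\delta^{t+\delta-v}\Upsilon(u)\,du\Big),\qquad v\in[s,t],$$

is a bounded supermartingale under every model. Therefore

$$\mathbb E_Q\big[P_\delta e^{f/p}(X_t-X_s)\mid\mathcal F_s\big]\le e^{\int_\delta^2\Upsilon}\big(P_{t-s+\delta}e^f(0)\big)^{1/p}.$$

This is (3.1) for $\varphi=e^{f/p}$. Such functions approximate every bounded Borel $\varphi\ge0$ in $L^p$ of any finite measure. Integrating over events in $\mathcal F_s$ and passing to the limit, we obtain

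$$\log K_p(\delta)\le\int_\delta^2\Upsilon(u)\,du.\tag{A.9}$$

∎

**Construction of the steering models.** Write $\mathbb E_Pe^{i\xi\cdot X_t}=e^{-t\psi(\xi)}$ and $\mathcal B_\theta e^{i\xi\cdot x}=\beta_\theta(\xi)e^{i\xi\cdot x}$. For $|\xi|=1/\rho\ge1$, the Lévy–Khintchine formula and (A.3) give

$$\tfrac12\le\rho^2\operatorname{Re}\psi(\xi)\le\tfrac12+2m,\qquad\rho^2\big|\beta_\theta(\xi)+\tfrac12\xi^\top A_\theta(\rho)\xi\big|\le3\Lambda h(\rho).\tag{A.10}$$

Fix $M\ge2$ and $\rho_1\in(0,1/2]$. Put

$$\rho_j=\rho_1M^{1-j},\qquad s_j=\rho_j^2,\qquad\omega_j=\omega(\rho_j),\qquad h_j=h(\rho_j).$$

By (A.1), $\sum_jh_j$ is bounded independently of $M$ and $\rho_1$.

The operator norm of a symmetric matrix is at least $n^{-1/2}$ times its Euclidean norm. We can therefore choose $\theta^j\in\Theta$ and $\xi_j$ with $|\xi_j|=1/\rho_j$ such that $s_j|\xi_j^\top A_{\theta^j}(\rho_j)\xi_j|\ge\omega_j/(2\sqrt n)$. With $\zeta_j=s_j\beta_{\theta^j}(\xi_j)$, (A.10) yields

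$$|\operatorname{Re}\zeta_j|\ge\frac{\omega_j}{4\sqrt n}-3\Lambda h_j,\qquad s_j|\beta_\theta(\xi_j)|\le\frac{\omega_j}2+3\Lambda h_j\quad\text{for all }\theta\in\Theta.\tag{A.11}$$

Define

$$S_J=\sum_{j\le J}\omega_j^2,\qquad F_J(x)=\sum_{j\le J}\omega_j\cos(\xi_j\cdot x).$$

Given $T\in[3s_1,1]$ and $z\in\mathbb R^n$, let

$$\phi_j(t,x)=\exp\big(i\xi_j\cdot(x-z)-(T-t)\psi(\xi_j)\big),\qquad I_j=(T-2s_j,T-s_j],$$

$$E_j=\big\{\operatorname{Re}\big[(e^{\zeta_j}-1)\phi_j(T-2s_j,X_{T-2s_j})\big]>0\big\}.$$

Let $J'\in\mathbb N\cup\{\infty\}$. A model *steers toward $(T,z)$ with depth $J'$* if it uses $\theta^j$ on $I_j$ whenever $j\le J'$ and $E_j$ occurs, and uses $\theta_0$ at all other times in $(T-3s_1,T]$.

Such a model is obtained, after any prescribed past, by concatenating increments of independent Lévy processes. If $J'=\infty$, the path still has a limit at $T$. Indeed, by (H1) the drift is bounded, the martingale part is bounded in $L^2$, and the expected number of jumps larger than $1$ is finite.

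**Lemma 10** *There are $M\ge2$ and positive constants $c_1,c_2,C$, depending only on $n,\Lambda,m$, such that the following hold for every finite $J$.*

*(a) If $Q$ steers toward $(T,z)$ with depth at least $J$, and $S_J>0$, then*

$$Q\big(F_J(X_T-z)<2c_1S_J\big)\le C/S_J .$$

*(b) For every $x$, the event $\{F_J(x+W_1)>c_1S_J\}$ has probability at most $Ce^{-c_2S_J}$.*

*(c) We have $|2S_J\log M-\mathcal D(s_{J+1})+\mathcal D(s_1)|\le C$.*

**Proof** Until $M$ is fixed, all constants are independent of it. We use twice the estimate

$$\int_0^\infty\Big(\sum_{j\le J}\omega_j|\xi_j|e^{-u|\xi_j|^2/2}\Big)^2du=\sum_{j,k\le J}\omega_j\omega_k\frac{2|\xi_j||\xi_k|}{|\xi_j|^2+|\xi_k|^2}\le6S_J.\tag{A.12}$$

It holds because the fraction is at most $2^{1-|j-k|}$.

(a) The function $\phi=\sum_{j\le J}\omega_j\operatorname{Re}\phi_j$ satisfies $(\partial_t+\mathcal L)\phi=0$ and $\phi(T,x)=F_J(x-z)$. By (2.1),

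$$F_J(X_T-z)=\phi(T-3s_1,X_{T-3s_1})+Y+\sum_{j\le J}\sum_{k\le J'}\omega_jZ_{jk},\tag{A.13}$$

where $Y$ is a martingale increment and

$$Z_{jk}=1_{E_k}\int_{I_k}\operatorname{Re}\big[\beta_{\theta^k}(\xi_j)\phi_j(t,X_t)\big]dt .$$

By (A.10), $|\phi_j(t,x)|\le e^{-(T-t)/(2s_j)}$. Hence the first term on the right of (A.13) is bounded in absolute value by $C$.

The martingale has predictable variation at rate at most $(1+\Lambda)\big(|\nabla\phi|^2+\int(\Delta_y\phi)^2d\nu\big)$. Since $|e^{i\xi_j\cdot y}-1|\le2|\xi_j|(|y|\wedge1)$, (A.12) gives $\mathbb E_QY^2\le CS_J$.

Next, (A.11) implies

$$|Z_{jk}|\le\Big(\frac{\omega_j}2+3\Lambda h_j\Big)\frac{s_k}{s_j}e^{-s_k/(2s_j)} .$$

Using $xe^{-x/2}\le\min(x,8/x)$, we see that the terms with $k\ne j$ in (A.13) have total absolute value at most $CM^{-2}S_J+C$.

It remains to treat the diagonal terms. Running $\theta^j$ on $I_j$ multiplies the conditional mean of $\phi_j$ by $e^{\zeta_j}$. By the definition of $E_j$,

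$$\mathbb E_Q[Z_{jj}\mid\mathcal F_{T-2s_j}]=\Big(\operatorname{Re}\big[(e^{\zeta_j}-1)\phi_j(T-2s_j,X_{T-2s_j})\big]\Big)^+ .$$

Here $|\phi_j|\ge e^{-1-4m}$ by (A.10). Since $\zeta_j$ is bounded, we also have $|e^{\zeta_j}-1|\ge|e^{\operatorname{Re}\zeta_j}-1|\ge c|\operatorname{Re}\zeta_j|$ for some $c>0$.

The scenario on $(T-3s_j,T-2s_j]$ is $\theta_0$, because $s_{j-1}\ge4s_j$ for $j\ge2$. Given $\mathcal F_{T-3s_j}$, the phase $\xi_j\cdot X_{T-2s_j}$ is thus the sum of a standard normal variable $Z$ and an independent variable. As $\inf_x\mathbb E(\cos(x+Z))^+>0$, (A.11) gives a constant $c_0>0$ with

$$\mathbb E_Q[Z_{jj}\mid\mathcal F_{T-3s_j}]\ge c_0\omega_j-Ch_j .$$

Each $Z_{jj}$ is bounded by $C$ and is $\mathcal F_{T-3s_{j+1}}$-measurable. The variables $\omega_j(Z_{jj}-\mathbb E_Q[Z_{jj}\mid\mathcal F_{T-3s_j}])$ are therefore martingale differences. Their sum over $j\le J$ has second moment at most $CS_J$.

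Now fix $M$ so that the coefficient $CM^{-2}$ above is at most $c_0/2$. Then

$$F_J(X_T-z)\ge\tfrac12c_0S_J-C+Y',\qquad\mathbb E_QY'^2\le CS_J .$$

With $c_1=c_0/8$, Chebyshev's inequality proves (a) when $S_J$ is large. Enlarging $C$ covers the remaining values.

(b) The martingale $\mathbb E[F_J(x+W_1)\mid W_s,\ s\le t]$ is continuous. Its initial value is at most $\sum_j\omega_je^{-|\xi_j|^2/2}\le C$. By (A.12), its quadratic variation is at most $6S_J$. If $c_1S_J>C$, the exponential martingale inequality bounds the probability by $\exp(-(c_1S_J-C)^2/(12S_J))$. This implies (b).

(c) On $[\rho_{j+1},\rho_j]$, (A.2) gives $|\omega^2-\omega_j^2|\le C(\sigma^2(\rho_j)-\sigma^2(\rho_{j+1}))$. These errors have a bounded sum, and $\int_{s_{j+1}}^{s_j}du/u=2\log M$. ∎

**Proof of Theorem 3, lower bound:** Since $K_p(\delta)\ge1$ and $\omega$ is bounded, we may assume $\delta\le1/4$. Take $\rho_1=1/2$ and any $J$ with $s_J\ge\delta$. Let $Q$ steer toward $(1,0)$ with depth $J$. It follows the reference dynamics after time $1-\delta$.

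Apply (3.1) with $s=0$, $t=1-\delta$ and $\varphi=1_{\{F_J>c_1S_J\}}$. The law $\mu_1$ is a mixture of translates of the law of $W_1$. If $K_p(\delta)<\infty$ and $S_J>0$, Lemma 10(a) and (b) therefore give

$$1-C/S_J\le K_p(\delta)\big(Ce^{-c_2S_J}\big)^{1/p}.$$

Together with $K_p(\delta)\ge1$, this shows that $\log K_p(\delta)\ge c_2S_J/p-C$ in all cases.

If $\delta>0$, take the largest admissible $J$, so that $s_{J+1}<\delta$, and use Lemma 10(c). If $\delta=0$, use Lemma 10(c) and let $J\to\infty$. ∎

For Theorem 5 we need smooth approximate solutions.

**Lemma 11** *Suppose that $a=0$ throughout $\Theta$. Let $f\in C_b^\infty$ and $\varepsilon>0$. There is a function $w$ on $[0,1]\times\mathbb R^n$, with the regularity required of trial functions, such that $w(0,\cdot)=f$ and*

$$|\partial_uw-\mathcal Lw-g[w]|\le\varepsilon .$$

**Proof** Let $\|\cdot\|_\alpha$ be the Hölder norm of order $\alpha$, with $\|\cdot\|_0$ the supremum norm. Since $r\ge0$ and $r(\theta_0)=0$, we have $g[0]=0$. Moreover,

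$$\|g[\varphi]-g[\varphi']\|_0\le C\|\varphi-\varphi'\|_2,\qquad\|g[\varphi]\|_{1/2}\le2\sup_\theta\|\mathcal B_\theta\varphi\|_{1/2}.$$

As $a=0$, the last supremum is at most $C\sigma^2(\rho)\|\varphi\|_{5/2}+C_\rho\|\varphi\|_{3/2}$ for every $\rho\in(0,1]$. By interpolation, for every $\varepsilon'>0$,

$$\|g[\varphi]\|_{1/2}\le\varepsilon'\|\varphi\|_{5/2}+C_{\varepsilon'}\|\varphi\|_0 .$$

The Gaussian factor of $P_t$ gives $\|D^kP_t\varphi\|_0\le Ct^{1/4-k/2}\|\varphi\|_{1/2}$ for $k=1,2,3$. Also, $\int_0^1\min(t^{-3/4},|x|t^{-5/4})\,dt\le C|x|^{1/2}$. These facts yield the Schauder estimate

$$\Big\|\int_0^uP_{u-v}\varphi_v\,dv\Big\|_{5/2}\le C\sup_{v\le u}\|\varphi_v\|_{1/2},\qquad u\le1 .$$

For $\delta>0$, the map $\varphi\mapsto g[G_\delta\varphi]$ is Lipschitz on the space of bounded uniformly continuous functions. It sends bounded sets to sets that are bounded in $\|\cdot\|_{1/2}$. Picard iteration thus gives a solution, continuous in the supremum norm, of

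$$w_u=P_uf+\int_0^uP_{u-v}\,g[G_\delta w_v]\,dv ,$$

and $\bar w(u)=\sup_{v\le u}\|w_v\|_{5/2}$ is finite. Choosing $\varepsilon'$ small, we obtain, with $C$ independent of $\delta$,

$$\bar w(u)\le\|f\|_{5/2}+\tfrac12\bar w(u)+C\sup_{v\le u}\|w_v\|_0,\qquad\|w_u\|_0\le\|f\|_0+C\int_0^u\bar w(v)\,dv .$$

Gronwall's lemma bounds $\bar w(1)$ uniformly in $\delta$.

By interpolation, $u\mapsto w_u$ is continuous in $\|\cdot\|_2$. Hence $\partial_uw=\mathcal Lw+g[G_\delta w]$ holds classically, and $w$ has the required regularity. The residual is at most $C\|G_\delta w_u-w_u\|_2\le C\delta^{1/4}\bar w(1)$, which tends to zero with $\delta$. ∎

**Proof of Theorem 5:** (a) Under a model $Q$, put

$$\pi_t=\mathcal B_{\theta_t}w(t,X_t)+r(\theta_t)-g[w](t,X_t)\ge0 .$$

Apply (2.1) on each exercise period that begins before $\tau$, and sum. This gives

$$\begin{aligned}\mathbb E_Q\Big[v_\tau(X_\tau)+\int_0^\tau r(\theta_t)\,dt\Big]={}&v_0(0)-\mathbb E_Q\sum_{t_j<\tau}\big(v_j(X_{t_j})-w_j(t_j,X_{t_j})\big)\\&+\mathbb E_Q\Big[\int_0^\tau\big(d(t,X_t)+\pi_t\big)dt+\sum_{0<t_j\le\tau}d_j(X_{t_j})\Big].\end{aligned}$$

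All terms are integrable by (3.1). Let

$$\mathcal R=\sup_Q\mathbb E_Q\Big[\int_0^1|d(t,X_t)|\,dt+\sum_j|d_j(X_{t_j})|\Big].$$

For $\tau=\tau^w$, the first sum on the right vanishes and $v_\tau(X_\tau)=\Pi_\tau(X_\tau)$. Hence $U(\tau^w)\ge v_0(0)-\mathcal R$.

For the upper bound, we construct models with $\mathbb E_Q\int_0^1\pi_t\,dt$ arbitrarily small. The functions $\mathcal B_\theta w_j$, $\theta\in\Theta$, are uniformly bounded and uniformly equicontinuous. Take a fine time grid containing the exercise dates, and partition $\mathbb R^n$ into small cubes. At each grid time, choose a scenario that nearly attains $g[w]$ at the center of the cube containing the state. Keep it until the next grid time.

By (H1), short increments of $X$ are small in probability, uniformly over models. By (H1) and (H2), $\pi$ is uniformly bounded. So $\mathbb E_Q\int_0^1\pi_t\,dt$ tends to zero as the construction is refined.

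For any $\tau$, the first sum is non-negative and $\Pi_\tau\le v_\tau$. We conclude that

$$v_0(0)-\mathcal R\le U(\tau^w)\le V^*\le v_0(0)+\mathcal R.\tag{A.14}$$

For bounded rewards, this argument does not use (SD).

By (3.1) and the Cauchy–Schwarz inequality, $\mathcal R\le K\sqrt{(L+1)R(w)}$. This proves (4.3). The bias statements follow from $\mathbb E\hat R=R(w)$ and $\sqrt x\le\eta+x/(4\eta)$.

(b) Proceed backward in $j$. Given $v_{j+1}\in L^2(\mu_{t_{j+1}})$, approximate it in that space by some $f\in C_b^\infty$. Since (SD) forces $a=0$, Lemma 11 applies. After time reversal, it gives $w_j$ with $w_j(t_{j+1},\cdot)=f$ and with $d$ uniformly small. The resulting $v_j$ is again square-integrable. Thus every term in (4.1) can be made arbitrarily small.

(c) For fixed $w$, the quantity $\sqrt{R(w)}$ is $1$-Lipschitz as a function of $\Pi\in\bigoplus_jL^2(\mu_{t_j})$. This space is separable. By (b), there is therefore one sequence $(w^i)$ of trial functions with $\inf_iR(w^i)=0$ for every square-integrable reward.

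At stage $k$, draw two independent samples, giving estimates $\hat R_1$ and $\hat R_2$. For rewards in $[0,1]$ and $i\le k$, the summands are bounded by a constant depending only on $k$. We can thus fix the sample sizes so that, for all these rewards,

$$\mathbb E\max_{i\le k}|\hat R_l(w^i)-R(w^i)|^2\le k^{-4},\qquad l=1,2 .$$

In Step (1.), let $w$ minimize $\hat R_1$ among $w^1,\dots,w^k$, and set $\eta=\max(\hat R_1(w)^{1/2},1/k)$. In Step (2.), use $\hat R_2(w)$.

Then $\hat R_1(w)$, $R(w)$ and $\eta$ tend to zero in $L^2$. So does

$$\hat R_2(w)/\eta\le\hat R_1(w)^{1/2}+k\,|\hat R_2(w)-\hat R_1(w)| .$$

Convergence now follows from (4.2) and (4.3). At each stage the outputs are uniformly bounded, because $\eta\ge1/k$. ∎

**Proof of Theorem 8:**

*Step 1: (i) and (ii) are equivalent.* Fix $t\in(0,1]$. Choose $\theta$ and $\xi$ with $|\xi|=t^{-1/2}$ as in (A.11). The characteristic functions of $\mu_t^\theta$ and $\mu_t$ differ at $\xi$ by $e^{-t\psi(\xi)}(e^{t\beta_\theta(\xi)}-1)$. By (A.10),

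$$\sup_\theta\|\mu_t^\theta-\mu_t\|_{\rm TV}\ge c\,\omega(\sqrt t)-Ch(\sqrt t)$$

for some $c>0$. In view of (A.1), (ii) implies (i).

Conversely, under (i) we have $a=0$. Let $P^\theta$ be the semigroup of a constant scenario. For $f\in C_b^\infty$, Duhamel's formula gives

$$P_t^\theta f-P_tf=\int_0^t\mathcal B_\theta P_s^\theta P_{t-s}f\,ds .$$

Each operator $P_s^\theta P_{t-s}$ is the composition of $G_t$ with convolution by a probability measure. Apply (A.3) with $\rho=\sqrt t$, together with $\|D^kG_tf\|_0\le Ct^{-k/2}\|f\|_0$. This yields $\|\mu_t^\theta-\mu_t\|_{\rm TV}\le C(\omega(\sqrt t)+h(\sqrt t))$, and (ii) follows.

*Step 2: (i) implies (iii)–(vi).* Let $p>1$. By Theorem 3, the conditional law of $X_{t_j}-X_{t_{j-1}}$ given $\mathcal F_{t_{j-1}}$ almost surely has a density with respect to $\mu_{t_j-t_{j-1}}$. Its $L^{p/(p-1)}$ norm is at most $K_p(0)$. To see this, apply (3.1) to a countable, uniformly dense family of non-negative, compactly supported continuous functions.

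Successive conditioning then gives, for Borel $\varphi\ge0$,

$$\mathbb E_Q\varphi(X_{t_1},\dots,X_{t_L})\le K_p(0)^L\big(\mathbb E_P\varphi(X_{t_1},\dots,X_{t_L})^p\big)^{1/p}.$$

This proves (iv), and hence (iii).

The difference of two values is at most $\sup_Q\sum_j\mathbb E_Q|\Pi_j-\Pi_j'|(X_{t_j})$ in absolute value. So (3.1) proves (v). Theorem 5 proves (vi).

For the rest of the proof, assume that (SD) fails. By Lemma 10(c), $S_J\to\infty$ for every choice of $\rho_1$.

*Step 3: (iii) fails.* Choose $J_k$ with $S_{J_k}\ge k^2$, and put

$$\mathcal N=\{x:F_{J_k}(x)>c_1S_{J_k}\text{ for infinitely many }k\}.$$

By Lemma 10(b) and the Borel–Cantelli lemma, $\mathcal N$ is null for the Gaussian law, and hence for Lebesgue measure. Let $Q^z$ steer toward $(1,z)$ with infinite depth. Lemma 10(a) and the Borel–Cantelli lemma give $Q^z(X_1\in z+\mathcal N)=1$.

By Fubini's theorem, any probability measure on $\mathbb R^n$ assigns zero mass to $z+\mathcal N$ for almost every $z$. Thus no probability measure dominates all the laws of $X_1$.

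*Step 4: (v) fails.* Fix $\Pi\in\mathcal C$ and $\varepsilon>0$. Choose $\rho_1$ so that $3s_1\le\varepsilon$ and $3s_1\le\min_j(t_j-t_{j-1})$. For large $J$, define

$$H_J=\min\Big(1,\Big(\frac{F_J}{c_1S_J}-1\Big)^+\Big),\qquad\Pi_0^{J,z}=\Pi_0,\qquad\Pi_j^{J,z}(x)=\Pi_j(x)\big(1-H_J(x-z)\big),\quad j\ge1 .$$

Then $\Pi^{J,z}\in\mathcal C$. Consider the model that steers toward $(t_j,z)$ with depth $J$ before every date $t_j$, $j\ge1$, and otherwise uses $\theta_0$. Its total penalty is at most $L\varepsilon\sup r$. By Lemma 10(a), for every $z$,

$$V^*(\Pi^{J,z})\le\Pi_0(0)+LC/S_J+L\varepsilon\sup r.\tag{A.15}$$

By Lemma 10(b), the Gaussian measure of $\{H_J>0\}$ tends to zero. Each $\mu_{t_j}$, $j\ge1$, is absolutely continuous. Hence $\Pi_j^{J,0}\to\Pi_j$ in $L^2(\mu_{t_j})$.

Take the reward of Remark 9, whose value is $1$, and take $\varepsilon$ small. Then (A.15) contradicts (v).

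*Step 5: (5.1) holds.* Let $\hat V$ be a genuine lower bound. Take any $\Pi\in\mathcal C$, with $\varepsilon$ and $\Pi^{J,z}$ as in Step 4. Let $z$ be standard Gaussian and independent of the algorithm's random seed.

Run the algorithm on $\Pi$ and on $\Pi^{J,z}$ with the same seed. The first run makes a finite number $N$ of evaluations. Neither $N$ nor the evaluation points depend on $z$ or $J$. The two runs coincide unless one of these points $x$ satisfies $F_J(x-z)>c_1S_J$. By Lemma 10(b), this has probability at most

$$\mathbb E\min\big(1,NCe^{-c_2S_J}\big),$$

which tends to zero as $J\to\infty$.

The second moments are uniformly bounded, so the Cauchy–Schwarz inequality gives $\mathbb E\hat V(\Pi^{J,z})\to\mathbb E\hat V(\Pi)$. Conditionally on $z$, the estimator is biased low. By (A.15),

$$\mathbb E\hat V(\Pi)\le\Pi_0(0)+L\varepsilon\sup r .$$

Letting $\varepsilon\downarrow0$ proves (5.1). The reward of Remark 9 then shows that (vi) fails. ∎
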